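# Taking Turns: Statistical Discrimination without a Discriminatory Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can statistical discrimination last forever in a labor market that has no discriminatory steady state? We study a continuous time version of the search model of Gu and Norman (2020) in which workers accept all offers. Equilibrium is unique from each initial state. Suppose that dismissals are slow and exogenous separations much slower. Then the only steady state treats the groups equally, and without a group label the economy always converges to it. With a label, the outcome depends on the hazard ratio of the interview signal. If its derivative is positive everywhere, discrimination always dies out. If it is negative somewhere, there is an open set of firm values for which almost every small disturbance of the steady state makes the groups take turns facing the higher hiring standard, forever and by a margin that does not vanish.

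## 1 Introduction

Equilibrium theories of *statistical discrimination* explain how groups with the same fundamentals can be treated differently. Following Arrow (1973) and Coate and Loury (1993), they usually do so by exhibiting an asymmetric equilibrium or steady state. We ask whether a market is safe from lasting discrimination if it has no such steady state and no room for self-fulfilling expectations.

The search model of Gu and Norman (2020) gives a reason for doubt. There, a group's reputation is the share of qualified workers among its unemployed, and every hire changes that share. High tech firms screen with a noisy test and later dismiss the workers they hired by mistake. A lenient standard can therefore improve a group's pool today and damage it tomorrow. Low tech firms do not screen. Entry into the two sectors responds to the combined pool, so it cannot correct each group separately.

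We solve for the dynamics of this market in continuous time. Wages are such that workers accept all offers, so the groups behave identically and equilibrium is unique. Our global results assume *slow turnover*: dismissals are slow relative to meetings, and exogenous separations are much slower than dismissals. The economy without a label then always converges. With a label, the only steady state is symmetric.

Whether discrimination dies out depends on the test. If its hazard ratio has a positive derivative, every equilibrium converges to equal treatment. If the derivative is negative at even one signal, there are firm values for which a tiny difference between the groups sets off an endless alternation. Men are favored, then women, then men again, without any further shock. For local stability the characterization is exact: equal treatment is stable at all firm values and turnover rates if and only if the hazard ratio is nondecreasing.

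Gu and Norman study steady states. They argue that a label destabilizes equilibria in which workers randomize over offers, whereas our qualified workers strictly prefer to accept. In their paper, as in Moro and Norman (2004) and Che, Kim and Zhong (2020), a label can create asymmetric outcomes alongside a unique symmetric one. Here it creates no new steady state. Kim and Loury (2018) study how history and expectations select among steady states, and Bardhi, Guo and Strulovici (2023) show how small differences can spiral over individual careers. The reversals in Fryer (2007) and Bohren, Imas and Rosenberg (2019) occur between the stages of a career, while ours recur at the same hiring decision.

The externality from testing goes back to Lockwood (1991). Fishman, Parker and Straub (2020) study its dynamics in credit markets, and Farboodi and Kondor (2023) obtain cycles in lending standards. Our fluctuations disappear if a payoff irrelevant label is hidden. The increasing hazard ratio property, and its link to monotone posteriors, comes from work on social learning by Herrera and Hörner; see also Smith, Sørensen and Tian (2021). To our knowledge, its role in the persistence of discrimination is new.

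## 2 The Baseline Model

### 2.1 Firms and Workers

A fraction $\psi\in(0,1)$ of the workers is qualified. An unemployed worker meets a vacancy at rate one, and the vacancy is high tech with probability $p_t$. All jobs end at rate $\phi\in(0,1)$. An unqualified worker in a high tech job is also dismissed at rate $\gamma>0$, which replaces Gu and Norman's $(1-\phi)r$. Let $\delta=\phi+\gamma$.

Unemployment income and wages satisfy $b<w_l<w_h$, and the discount rate is $i>0$. Any worker produces $y_l$ in a low tech job. In a high tech job a qualified worker produces $y_h$ and an unqualified worker nothing. With free entry, the values of filled jobs are
$$W_q=\frac{y_h-w_h}{i+\phi},\qquad W_u=\frac{-w_h}{i+\delta},\qquad W_l=\frac{y_l-w_l}{i+\phi}.$$
We treat these *firm values* as primitives, with $W_u<0<W_l<W_q$, and put $c=-W_u/W_q$.

The *test* produces a signal $\theta\in(0,1)$ with distribution $F_q$ or $F_u$. The densities are $C^2$, have finitely many zeros, and satisfy $f_q=\ell f_u$. The likelihood ratio $\ell$ is $C^2$, has a positive derivative, and has range $(0,\infty)$.

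Let $\pi$ be the qualified share of the unemployed and $z=\pi/(1-\pi)$. A high tech firm hires above the standard $s$ that solves $z\ell(s)=c$. The hiring probabilities are $A_q=1-F_q(s)$ and $A_u=1-F_u(s)$, and $J=A_q-A_u>0$. A prime on a function of $z$ denotes its derivative with respect to $\log z$. Since the marginal hire breaks even,
$$zA_q'=cA_u'.\tag{1}$$

Like Gu and Norman, we take unqualified workers to accept every offer. For qualified workers we impose the following throughout.

**Assumption 1.** $Q^*=(i+\phi)(w_l-b)/(w_h-w_l)$ exceeds the value of $A_q$ at $z=2\psi/(\phi(1-\psi))$.

Here $Q^*$ is the arrival rate of high tech offers at which a qualified worker is indifferent about a low tech job. The assumption makes acceptance strictly optimal. It is compatible with any firm values, since $w_l$ and $y_l$ can be moved together.

### 2.2 Entry and Flows

High tech profit per meeting is $\pi A_qW_q+(1-\pi)A_uW_u$. By the envelope theorem it is strictly increasing in $\pi$, and it equals $W_l$ at a unique $\bar\pi\in(0,1)$. We assume $\psi>\bar\pi$ and write $\bar z=\bar\pi/(1-\bar\pi)$. Vacancies cost the same in both sectors and are cheap enough to outnumber job seekers. Only a sector with the highest profit per meeting attracts entry, so $p=1$ if $\pi>\bar\pi$ and $p=0$ if $\pi<\bar\pi$.

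Let $\phi q$ and $\phi u$ be the masses of qualified and unqualified unemployed, so that $z=q/u$. Let $\phi e$ be the mass of unqualified workers in high tech jobs. Then
$$\begin{aligned}
\dot q&=\psi-(\phi+1-p+pA_q)\,q,\\
\dot u&=1-\psi+\gamma e-(\phi+1-p+pA_u)\,u,\\
\dot e&=pA_uu-\delta e.
\end{aligned}\tag{2}$$
A *state* satisfies $\psi/2\le q\le\psi/\phi$, $u\ge(1-\psi)/2$, $e\ge0$ and $u+e\le(1-\psi)/\phi$. These bounds are preserved over time. The lower bounds on $q$ and $u$ hold after any long enough history.

An *equilibrium* is an absolutely continuous solution of (2) with a measurable $p_t\in[0,1]$ that obeys the entry rule. We use continuous time because in discrete time any departure from $\bar\pi$ shuts a sector for a whole period, a source of fluctuations unrelated to labels.

## 3 Equilibria in the Baseline Model

A steady state with both sectors active has $\pi=\bar\pi$ and a $p^*\in(0,1)$ that solves
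$$\psi\,(\phi+1-p+pA_u\phi/\delta)=\bar z(1-\psi)(\phi+1-p+pA_q).\tag{3}$$
This is exactly Gu and Norman's equation $G(\bar\pi,1,p)=0$. It is linear in $p$ and has at most one solution. We call the resulting steady state $X^*$. For fixed $\gamma$ it exists when $\phi$ is small, and as $\phi\to0$,
$$\frac{1-p^*}{p^*}\to\kappa\equiv\frac{\bar\pi(1-\psi)A_q(\bar z)}{\psi-\bar\pi}.\tag{4}$$

**Definition 1.** A statement holds *under slow turnover* if there is $\bar\gamma>0$ such that, for each $\gamma<\bar\gamma$, it holds for all sufficiently small $\phi$. The test, $\psi$, the firm values and the group sizes introduced below are held fixed.

**Proposition 1.** *Under slow turnover, every equilibrium of the baseline model converges to $X^*$, and the hiring standard is constant after a finite time.*

Entry stabilizes the pool. A good pool attracts high tech firms, whose screening makes it worse. A bad pool attracts low tech firms, which absorb the workers that others have rejected. All proofs are in the appendix.

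## 4 The Model with Observable Group Characteristics

Firms now observe a label $j\in\{m,f\}$. The groups have population shares $\lambda^j>0$ and the same $\psi$. The per capita stocks $X^j=(q^j,u^j,e^j)$ obey (2), with a common $p$ and with hiring probabilities evaluated at $z^j=q^j/u^j$. The group with the lower $\pi^j$ faces the higher standard.

The entry rule is $p=1$ if $S>0$ and $p=0$ if $S<0$, where
$$S=\sum_j\lambda^j\sigma^j,\qquad \sigma^j=(A_q^jW_q-W_l)q^j+(A_u^jW_u-W_l)u^j.$$
This weights each group by its number of job seekers, as random matching requires. Gu and Norman use population weights instead.

The baseline model is the case $X^m=X^f$, and we also write $X^*$ for the symmetric steady state. From now on $q,u,e$ denote population averages. Let $B=W_q/W_l$, and let $\Omega$ be the set of states with
$$q\le B,\qquad u\le1+B^2,\qquad \delta e\le B^2.$$

**Lemma 1.** *Qualified workers strictly prefer to accept every offer. There is a unique equilibrium from each state. Every equilibrium enters $\Omega$ in finite time and never leaves it.*

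**Proposition 2.** *Under slow turnover, $X^*$ is the only steady state. In any equilibrium that does not converge to it, $\pi^m_t-\pi^f_t$ takes both signs at arbitrarily late dates.*

When a group is favored, more of its unqualified workers take high tech jobs, from which they return relatively soon. Fewer settle in low tech jobs, which last much longer. The returning workers eventually remove the group's advantage.

## 5 Equilibria with Discrimination

### 5.1 When Discrimination Dies Out

The *hazard ratio* of the test is
$$\Lambda(\theta)=\ell(\theta)\,\frac{1-F_u(\theta)}{1-F_q(\theta)}.$$
The odds that a high tech hire is qualified are $\rho=zA_q/A_u=c/\Lambda(s)$. Since $s$ falls with $z$, the derivative of $\Lambda$ at $s$ has the sign of
$$\frac{\rho'}{\rho}=1+\frac{A_q'}{A_q}-\frac{A_u'}{A_u}.\tag{5}$$
An increasing hazard ratio thus says that a better pool yields better hires, even after firms relax their standard.

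**Proposition 3.**

1. *If $\Lambda$ is nondecreasing, $X^*$ is locally asymptotically stable in the model with labels whenever it exists.*
2. *If $\Lambda$ has a positive derivative everywhere, then under slow turnover every equilibrium with labels converges to $X^*$.*

### 5.2 When the Groups Take Turns

Consider the following condition, evaluated at $\bar z$:
$$\frac{A_u'}{A_u+\kappa}-\frac{A_q'}{A_q+\kappa}>1.\tag{6}$$

**Proposition 4.** *Suppose that (6) holds. Under slow turnover there are $\eta,T>0$, depending on the economy but not on the initial state, with the following property. From some date on, every time interval of length $T$ contains a date with $\pi^m-\pi^f\ge\eta$ and a date with $\pi^f-\pi^m\ge\eta$. This holds for the equilibrium from*

1. *every state in $\Omega$ with $X^m\ne X^f$ and $W_q|q^m-q^f|\le|W_u|\,|u^m-u^f|$;*
2. *Lebesgue almost every state in a neighborhood of $X^*$.*

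*If (6) is strictly reversed, $X^*$ is locally asymptotically stable under slow turnover.*

To see the idea, suppose that the pool of men is slightly better, so that firms lower the standard for men. Under (6), the applicants just below the old standard include so many unqualified workers that hiring them improves the pool further. With one group, high tech entry would reverse this. With two groups, entry hurts both pools, and the gap keeps growing. Later the unqualified men are dismissed and the ranking reverses. Entry stabilizes the combined pool but not the difference between the groups.

**Corollary 1.** *Fix the test, $\psi$ and the group sizes. With labels, $X^*$ is locally asymptotically stable at all firm values and turnover rates for which it exists if and only if $\Lambda$ is nondecreasing. Otherwise (6), and hence the alternation in Proposition 4, holds for a nonempty open set of firm values.*

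### 5.3 Numerical Examples

Gu and Norman use $f_q=2\theta$ and $f_u=2(1-\theta)$. Then $\Lambda=\theta/(1+\theta)$, so both parts of Proposition 3 apply.

Now keep the same likelihood ratio, but make ambiguous interviews rare:
$$f_q=10\theta(2\theta-1)^4,\qquad f_u=10(1-\theta)(2\theta-1)^4.$$
Let $\psi=1/2$, $W_q=495$, $W_u=-1$ and $W_l=2915/648$. Then $\bar\pi=1/100$, $s=1/6$, $\kappa=A_q/98$, and
$$(A_q,A_u,A_q',A_u')=(8275,\ 1625,\ 400,\ 2000)/8748.$$
The left side of (6) is approximately $1.12$. Proposition 4 therefore applies, for any group sizes.

## 6 Discussion: Banning the Label

If firms cannot see the label, they use the pooled prior and the aggregates follow the baseline model. Under slow turnover the groups then converge to the same stocks. A regulator who knows that no discriminatory steady state exists might conclude that the ban can be lifted.

**Corollary 2.** *Suppose that (6) holds and turnover is slow. Impose a ban at any state with $(u^m,e^m)\ne(u^f,e^f)$. If the ban is lifted at any sufficiently late date, the alternation in Proposition 4 follows, with the same $\eta$ and $T$.*

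Differences among qualified workers fade fastest under a ban. What remains after a long ban is therefore the kind of difference covered by part 1 of Proposition 4.

## 7 Conclusion

A market with a unique equilibrium, identical worker behavior and no discriminatory steady state can discriminate forever. Under slow turnover, a hazard ratio with positive derivative rules this out. Any decrease in the hazard ratio permits it at some firm values.

We have not shown that the alternation is periodic, and we have not computed $\eta$, $T$ or the bounds on turnover. For a nondecreasing hazard ratio whose derivative sometimes vanishes, we prove only local stability. The dynamics when some workers reject offers remain open.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

*Workers.* The bounds defining a state are preserved whichever offers qualified workers accept. By Assumption 1, a qualified worker's rate $Q_t$ of high tech offers is therefore at most a constant below $Q^*$. Let $Z_t$ be her gain from taking a low tech job. Her gain from a high tech job is $Z_t+\omega$, where $\omega=(w_h-w_l)/(i+\phi)$. The Bellman equations give
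$$\dot Z=(i+\phi)Z-\omega Q^*+Q_t(Z+\omega)^++(1-p)Z^+.$$
If $Z\le0$, then $\dot Z\le-\omega(Q^*-Q_t)$ and $Z\to-\infty$. Values are bounded, so $Z>0$.

*Existence and uniqueness.* Let $v_0$ and $v_1$ be the vector fields for $p=0$ and $p=1$. Equilibria are the Filippov solutions of the system that equals $v_0$ on $S<0$ and $v_1$ on $S>0$. They exist for all future time because the state space is compact and invariant.

We use the following result (Filippov, 1988, §10, Theorem 2). If the two fields are $C^1$, the switching surface is $C^2$, and at each point of it at least one field points strictly toward the surface from its own side, then solutions are unique forward in time.

By (1), the gradient of $\sigma^j$ in $(q^j,u^j)$ is $(A_q^jW_q-W_l,\ A_u^jW_u-W_l)$. On $S=0$ it follows that
$$\nabla S\cdot(v_1-v_0)=\sum_j\lambda^j\Big[(A_q(\bar z)-A_q^j)\sigma^j+(A_u^jW_u-W_l)J^ju^j\Big]<0,$$
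because $\sigma^j$ has the sign of $z^j-\bar z$. Hence $\nabla S\cdot v_0>0$ or $\nabla S\cdot v_1<0$, as required.

*Bounds.* If $p>0$, then $S\ge0$, so $q+u\le B\sum_j\lambda^jA_q^jq^j\le Bq$. Thus $\dot q\le\psi-q/B$ always. Once $q\le B$, we have $u\le B^2-B$ whenever $p>0$, so $\dot e\le B^2-B-\delta e$. Once also $\delta e\le B^2$, the inequality $u\ge1+B^2$ implies $p=0$ and $\dot u\le-\psi$. So $\Omega$ is absorbing and invariant, and $X^*$ lies in its interior. ∎

We record four consequences.

**(a)** On $\Omega$, each $(q^j,u^j)$ lies in a compact rectangle of positive numbers that does not depend on $\gamma$ or $\phi$. On it, $A_u\ge\varepsilon$ and $J\ge\varepsilon$ for some $\varepsilon>0$. The letter $C$ denotes constants independent of small $\gamma$ and $\phi$.

**(b)** Any sequence of equilibria in $\Omega$ has a subsequence converging locally uniformly to an equilibrium, with $p$ converging weak\*. The path determines $p$ through
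$$\dot u+\dot e=1-\psi-\phi(u+e)-(1-p)u.\tag{7}$$
Hence paths, and $p$ in the weak\* sense, depend continuously on the initial state. Call an equilibrium in $\Omega$ defined for all $t\in\mathbb R$ a *complete path*. If $X^*$ is the only complete path in a closed invariant subset of $\Omega$, then paths in that set converge to $X^*$ uniformly. Otherwise a limit of time shifts would be another complete path.

**(c)** For fixed $\gamma$ there is $T_0$ such that, for all small $\phi$ and all paths in $\Omega$,
$$\int_t^{t+T_0}(1-p)\ge1.\tag{8}$$
Indeed, $u+e\le1+B^2+B^2/\gamma$. For small $\phi$ the right side of (7) is then at least $(1-\psi)/2-(1+B^2)(1-p)$, and we integrate.

**(d)** Since $0<p^*<1$, both fields point strictly toward $S=0$ near $X^*$. A nearby path reaches this surface in a time that vanishes with its distance from $X^*$. While it stays near $X^*$, it then follows the $C^1$ field on the surface obtained by choosing $p$ so that $\dot S=0$.

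### A.2 Proof of Proposition 1

By (b) and (d), it suffices to show that $X^*$ is the only complete path of the baseline model. In this proof $A_q,A_u,J$ are evaluated at $\bar z$, and we take $\delta\le J$.

Since $p>0$ requires $z\ge\bar z$, a qualified worker finds a job at a rate between $A_q$ and $1$. A complete path therefore satisfies
$$\psi/(1+\phi)\le q\le q_1\equiv\psi/(\phi+A_q).$$
Put
$$w=q-\bar zu,\qquad k=\psi-\bar z(1-\psi)\in(0,\psi),\qquad h=(k-\bar z\gamma e)/J.$$
Then $\dot w=J(h-pq)$ when $w=0$, and $\dot w=Jh-(1+\phi)w$ when $w<0$. Staying on $w=0$ requires $p=h/q$, which gives
$$\dot h=-\beta(h-h^*),\qquad \dot q=\psi-(1+\phi)q+(1-A_q)h.\tag{9}$$
Here $\beta=\phi+\gamma A_q/J\le\phi+A_q$ and $h^*=p^*q^*\in(0,q_1)$.

The set $\mathcal R=\{w=0,\ 0\le h\le q\le q_1\}$ is forward invariant. At $h=0$ we have $\dot h>0$, and at $h=q$,
$$\dot q-\dot h=(\phi+A_q)(q_1-q)+\beta(q-h^*)\ge\beta(q_1-h^*)>0.$$

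A spell with $w<0$ has bounded length, because $e$ decays exponentially during it and $Jh$ approaches $k>0$. Suppose that it has length $t_0$ and ends at $t_1$. Then $h(t_1)\ge0$ and
$$0=w(t_1)=\int_0^{t_0}\exp(-(1+\phi)t)\,\big[k-\bar z\gamma e(t_1)\exp(\delta t)\big]\,dt.$$
The weighted mean of $\exp(\delta t)$ in this integral is at most its value for $t_0=\infty$, which is $(1+\phi)/(1+\phi-\delta)$. So $Jh(t_1)\le\delta k/(1+\phi)\le\delta q(t_1)$, and the spell ends in $\mathcal R$.

A spell with $w>0$ has bounded length by (8), and it ends with $h\le q$. It therefore ends in $\mathcal R$ or is followed at once by a spell with $w<0$. A point with $w=0$ outside $\mathcal R$ starts one of the two kinds of spell.

Thus a complete path enters $\mathcal R$ within a bounded time of any date, and so lies in $\mathcal R$ at all dates. The only bounded solution of (9) on $\mathbb R$ is constant. ∎

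### A.3 The Difference between the Groups

Let $\Delta=(D,U,E)=X^f-X^m$, and define
$$L=-U-E,\qquad \xi=z^fU-D=u^m(z^m-z^f).$$
Put $H_q=qA_q$ and $H_u=uA_u$, as functions of one group's stocks. By (1), their derivatives in the direction $(D,U)$ are
$$dH_q=A_qD-cA_u'(U-D/z),\qquad dH_u=A_uU-A_u'(U-D/z).$$
Let $\langle\cdot\rangle$ be the average along the segment from $(q^m,u^m)$ to $(q^f,u^f)$. Set
$$M=\langle A_u'\rangle U-\langle A_u'/z\rangle D,\qquad \mu=\phi+1-p+p\langle A_q\rangle,\qquad \nu=\phi+1-p+p\langle A_u\rangle.$$
The quantity $qU-uD$ is constant along the segment. Hence $zU-D$ has the sign of $\xi$ at every point of it, and $M$ has that sign weakly. Subtracting the two copies of (2) gives
$$\dot D=-\mu D+cpM,\qquad \dot U=-\nu U+pM+\gamma E,\qquad \dot E=p\langle A_u\rangle U-pM-\delta E.\tag{10}$$
In terms of $L$,
$$\dot U=-(\nu+\gamma)U+pM-\gamma L,\qquad \dot L=(1-p)U-\phi L.\tag{11}$$
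System (10) is linear in $\Delta$ with bounded coefficients. So $|\dot\Delta|\le C|\Delta|$, and $\Delta$ vanishes either never or always.

*Linearization.* At $X^*$ put $a_q=pA_q'$ and $a_u=pA_u'$. In the coordinates $(D,U,L)$, the matrix of (10) is
$$\mathbf M=\begin{pmatrix}-\mu-a_q&ca_u&0\\-a_u/\bar z&a_u-\nu-\gamma&-\gamma\\0&1-p&-\phi\end{pmatrix}.$$
The five-dimensional field in (d) leaves the symmetric states invariant. Its eigenvalues at $X^*$ are therefore the two negative eigenvalues of (9) and the three eigenvalues of $\mathbf M$. Let
$$d_1=\mu+a_q+\nu+\gamma-a_u,\qquad d_0=(\mu+a_q)(\nu+\gamma)-\mu a_u.$$
The characteristic polynomial of $\mathbf M$ is
$$(\zeta+\phi)(\zeta^2+d_1\zeta+d_0)+\gamma(1-p)(\zeta+\mu+a_q).\tag{12}$$
By the Routh–Hurwitz criterion, all its roots have negative real parts if $d_0>0$, $d_1>0$ and
$$d_1(d_0+\phi d_1+\phi^2)+\gamma(1-p)(\phi+\nu+\gamma-a_u)>0.\tag{13}$$

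### A.4 Proof of Proposition 2

**Lemma 2.** *For fixed $\gamma$ and all small $\phi$, a complete path with $\pi^m\ge\pi^f$ at all dates has $\Delta\equiv0$.*

*Proof.* On such a path $M\ge0$. Boundedness as $t\to-\infty$ and (10) give $D\ge0$. Since $\xi\ge0$, we have $0\le D\le CU$. Then (11) and boundedness give $L\ge0$.

Suppose that such paths exist with $\Delta\not\equiv0$ along a sequence $\phi_n\to0$. Divide $\Delta$ by $\sup_t|\Delta_t|$, shift time so that $|\Delta_0|\ge1/2$, and pass to a limit. Let $Y$ be the weak\* limit of the normalized $pM$. The limit has $\Delta_0\neq0$, is bounded, and satisfies (8), $|\dot\Delta|\le C|\Delta|$, $0\le D\le CU$, $L\ge0$, and
$$\dot D=-\mu D+cY,\qquad \dot U=-(\nu+\gamma)U+Y-\gamma L,\qquad \dot L=(1-p)U.$$

Any solution with these properties and constant $L$ is zero. Indeed, $(1-p)U=0$ almost everywhere, so by (8) we have $U=D=0$ on a set of positive measure. At almost every point of that set $\dot D=\dot U=0$, which gives $Y=0$ and then $L=0$. So $\Delta$ vanishes at one date, and hence at all dates.

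In general $L$ is nondecreasing, with a finite limit $L_\infty$. A limit of forward time shifts has the same properties and has $L\equiv L_\infty$. Thus $L_\infty=0$, so $L\equiv0$ and $\Delta\equiv0$, a contradiction. ∎

By Lemma 2, symmetry and A.2, the only complete path on which one group is always weakly favored is $X^*$. This covers all steady states. If one group is weakly favored from some date on, every limit of forward time shifts is such a path, so the equilibrium converges to $X^*$. ∎

### A.5 Proof of Proposition 3

*Part 1.* By (5), $a_u\le pA_u+a_qA_u/A_q\le\nu+a_q$. Also $\mu A_u/A_q\le\nu$. Therefore
$$d_0\ge\mu(\nu+\gamma-pA_u)+\gamma a_q>\gamma a_q,\qquad d_1\ge\mu+\gamma>1-p.$$
The first term of (13) exceeds $\gamma(1-p)a_q$, and the second is at least $-\gamma(1-p)a_q$. Stability follows from (d).

*Part 2.* By (b) and A.2, it suffices to show that complete paths have $\Delta\equiv0$ when $\gamma$ is small and $\phi\le\gamma$. Suppose that this fails along a sequence $\gamma_n\to0$. Normalize $(D,U,\gamma_nL)$ to have supremum norm one.

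Shift time by any dates $t_n$ and pass to a limit of the normalized differences, the stocks $(q^j,u^j,\gamma_ne^j)$ and $p$. By (11), $\gamma_nL$ tends to a constant $g$. By (2), $1-\psi+\gamma_ne^f$ tends to a constant $I$. In the limit,
$$\dot D=-\mu D+cpM,\qquad \dot U=-\nu U+pM-g.\tag{14}$$

**Claim.** *If $g\ge0$, then $D\le0$ and $\xi\le0$ at all dates.*

First, the limit path satisfies
$$\frac{d}{dt}\log z^f+pJ^f=\frac{\psi-Iz^f}{q^f}\ge0.\tag{15}$$
The equality follows from (2). If the inequality failed at some date, $z^f$ would be unbounded backward in time.

Next, before normalization,
$$H_q^f-H_q^m=A_q^fD-k_q\xi,\qquad H_u^f-H_u^m=A_u^fU-k_u\xi,$$
where $k_q,k_u\in[0,C]$ are continuous functions of the stocks. In the limit this gives
$$\dot D=-(1-p+pA_q^f)D+pk_q\xi,\qquad \dot\xi=\frac{\psi-Iz^f}{q^f}D+k_0\xi-z^fg,\tag{16}$$
with $k_0$ bounded. The off-diagonal coefficients are nonnegative, so the quadrant $\{D\le0,\ \xi\le0\}$ is forward invariant. If the Claim fails at some date, the path is outside this quadrant at all earlier dates. We construct a bounded function $\Psi>0$ that decays at a uniform exponential rate outside the quadrant, which is then a contradiction.

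Let $\tau(z)=cA_u/A_q$. It is strictly increasing, and $\tau<c<\rho$ and $\tau<z$. Since $\rho'>0$, we can choose a continuous, strictly increasing function $R$ on $[0,\infty)$ such that
$$R(x)>\max\{c,x\},\qquad R(\tau(z))=\rho(z)$$
for all $x\ge0$ and all $z$ in the compact range given by (a). Define $N$ by $N(0)=c$ and $dN/dx=-N/(R(x)-x)$. Put $\tilde U=\max\{U,D/z^f\}$ and
$$\Psi=\begin{cases}cU^+-D&\text{if }D\le0<\xi,\\ \tilde U\,N(D/\tilde U)&\text{if }D>0.\end{cases}$$
Outside the quadrant, $\Psi$ is positive, bounded and locally Lipschitz in time. There are three cases.

If $D\le0<\xi$, then $M\ge0$, and (14) gives $\dot\Psi\le-\varepsilon\Psi$.

If $\xi<0<D$, then $\Psi=DN(z)/z$ at $z=z^f$. By (15) and (16),
$$\frac{\dot\Psi}{\Psi}\le-(1-p)-pA_q+\frac{pJR(z)}{R(z)-z}=-(1-p)-pA_u\frac{R(z)-\rho(z)}{R(z)-z}.$$
This is uniformly negative because $z>\tau(z)$.

If $D>0$ and $\xi\ge0$, let $x=D/U$. Then $0<x\le z$ at every point of the segment. By (14),
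$$\dot\Psi\le-(1-p)\Psi-\frac{p\Psi}{R(x)-x}\Big\langle\frac{R(x)\,dH_u-dH_q}{U}\Big\rangle.$$
We have $c\,dH_u-dH_q=A_qU(\tau-x)$. Since $H_q=\rho H_u$, we also have $\rho\,dH_u-dH_q=A_u\rho'U(1-x/z)$. The expression being averaged therefore equals
$$\frac{(R(x)-c)A_u\rho'\,(1-x/z)+A_q\,(R(\tau)-R(x))(\tau-x)}{\rho-c}.$$
Both terms of the numerator are nonnegative. The first vanishes only at $x=z$, and the second only at $x=\tau<z$. By compactness the expression is uniformly positive. This proves the Claim.

If $g=0$, applying the Claim with the labels in both orders gives $D=U=0$. If $g>0$, the Claim gives $M\le0$, so (14) and boundedness give $U<0$ at all dates.

Now choose $t_n$ where the normalized vector has norm at least $1/2$. The limit is nonzero, so $g\ne0$. After passing to a subsequence and exchanging labels if necessary, $\gamma_n\sup L$ is bounded below by a positive constant.

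For large $n$ we must then have $U<0$ at every date with $L\ge\frac12\sup L$. Otherwise, shifting to the offending dates would produce a limit with $g>0$ and $U_0\ge0$. By (11), $\dot L\le-\phi_nL$ at all such dates. So $L$ is unbounded backward in time, a contradiction. ∎

### A.6 Proof of Proposition 4

Define $V(\Delta)=|D|-c|U|-\sqrt\gamma\,|E|$.

*Step 1: the cone $V\le0$ is forward invariant in $\Omega$.* Consider a date with $V>0$, and take $D>0$ by symmetry. If $U<0$, then $M\le0$. If $U\ge0$, then $M$ cancels from the derivative of $D-cU$. So, almost everywhere,
$$\frac{d}{dt}(D-c|U|)\le-\mu D+c\nu|U|+c\gamma|E|.$$
Since $c|U|<D$, we also have $d|E|/dt\ge-\delta|E|-CpD$. Using $\mu-\nu=p\langle J\rangle$,
$$\dot V\le-\nu V-p\big(\langle J\rangle-C\sqrt\gamma\big)D-\sqrt\gamma\big(\nu-\delta-c\sqrt\gamma\big)|E|.$$
Both $\nu$ and $\langle J\rangle$ are at least $\varepsilon$. Under slow turnover, therefore,
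$$\dot V\le-\tfrac\varepsilon2\,p|D|\quad\text{whenever }V>0,\tag{17}$$
which proves invariance.

*Step 2: the stable subspace of $\mathbf M$ meets the cone only at zero.* Let $\phi\to0$ and then $\gamma\to0$. By (4),
$$d_0\to\mu\nu\Big(1+\frac{A_q'}{A_q+\kappa}-\frac{A_u'}{A_u+\kappa}\Big),$$
which is negative by (6). The limit of (12) thus has simple roots $\zeta_-<0<\zeta_+$ and $0$.

Under slow turnover, (12) has three real roots close to these. Its constant term $\phi d_0+\gamma(1-p)(\mu+a_q)$ is positive, so the product of the roots is negative. Hence the middle root is positive, and $\mathbf M$ has one stable and two unstable eigenvalues.

In the limit, the $(D,U)$ system is autonomous. In the coordinates $(D-cU,U)$, its off-diagonal entries are $-cpJ$ and $-a_u/\bar z$, and both are negative. By the Perron–Frobenius theorem, the eigenvector of the smaller eigenvalue $\zeta_-$ can be taken with $D>cU>0$. By continuity, the stable eigenvector of $\mathbf M$ has $V>0$ under slow turnover. We now fix $\gamma$ and $\phi$.

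*Step 3: nonzero differences in the cone stay away from zero.* Let $\Phi_t(X)$ be the fundamental matrix of (10) along the equilibrium from $X$. It is continuous in $X$ by (b). By Step 2, the unstable component of a unit vector in the cone is bounded away from zero. So there is $t_0$ with $|\Phi_{t_0}(X^*)v|\ge3|v|$ for all $v$ in the cone. The same bound holds with $2$ in place of $3$ on a neighborhood $O$ of $X^*$.

By A.2 and (b), all symmetric paths in $\Omega$ lie in a compact subset of the interior of $O$ after a common time $T_1$. Choose $n$ with $2^n\exp(-CT_1)\ge2$, and put $T_2=T_1+nt_0$. By continuity there is $\eta_1>0$ such that every path in $\Omega$ with $|\Delta_0|\le\eta_1$ lies in $O$ throughout $[T_1,T_2]$.

By Step 1, a path in the cone therefore has $|\Delta_{t+T_2}|\ge2|\Delta_t|$ whenever $|\Delta_t|\le\eta_1$. Over any time of at most $T_2$, the norm shrinks by no more than the factor $\exp(-CT_2)$. Hence every path in the cone with $\Delta\ne0$ eventually satisfies
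$$|\Delta_t|\ge\eta_0\equiv\eta_1\exp(-2CT_2).$$

*Step 4: alternation.* We claim that there are $T,\eta>0$ such that $\pi^m-\pi^f$ reaches both $\eta$ and $-\eta$ on any interval of length $T$ during which the path is in $\Omega$ and $|\Delta|\ge\eta_0$.

Otherwise, take counterexamples with $T\to\infty$ and $\eta\to0$, and center their intervals at zero. A limit is a complete path with $|\Delta|\ge\eta_0$ on which one group is always weakly favored. This contradicts Lemma 2. The states in part 1 have $V\le0$ and $\Delta\neq0$, so part 1 follows.

*Step 5: almost every nearby state.* By Steps 1–4, alternation can fail only if $\Delta_0=0$, which is a null set, or if $V>0$ forever. In the second case, (17) gives $\int_0^\infty p|D|\le2|D_0|/\varepsilon$. Also $d|D|/dt\le Cp|D|$ while $V>0$. Hence $\sup_t|\Delta_t|\le C|\Delta_0|/\sqrt\gamma$.

Such a path stays in any given neighborhood of $X^*$ if it starts close enough. If not, take initial states tending to $X^*$ and dates at which their paths are outside the neighborhood. These dates tend to infinity by continuity. Shifting to them yields a symmetric complete path other than $X^*$, contrary to A.2.

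The path therefore reaches $S=0$ at a point of the local stable manifold of the field in (d). By Step 2, $X^*$ is hyperbolic for that field, and this $C^1$ manifold has dimension three. The initial state is obtained from the manifold by following $v_0$ or $v_1$ backward. It thus lies in one of two $C^1$ images of a four-dimensional set, and these are null in $\mathbb R^6$. This proves part 2.

Finally, suppose that (6) is strictly reversed. In the limit $d_0>0$, so $a_u<\nu+a_q\nu/\mu\le\nu+a_q$ and $d_1>0$. The left side of (13) tends to $d_1d_0>0$, which gives stability. ∎

### A.7 Proofs of the Corollaries

*Corollary 1.* Sufficiency is part 1 of Proposition 3. Conversely, suppose that $\Lambda$ has a negative derivative at some signal $s$. For a small $\bar\pi<\psi$, set
$$W_q=1,\qquad W_u=-\bar z\ell(s),\qquad W_l=\bar\pi A_q+(1-\bar\pi)A_uW_u\in(0,1).$$
The steady state standard is then $s$. The numbers $A_q,A_u,A_q',A_u'$ depend only on $s$, while $\kappa\to0$ as $\bar\pi\to0$. By (5), condition (6) holds for small $\bar\pi$. Being strict, it also holds for nearby firm values. ∎

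*Corollary 2.* Under the ban, Proposition 1 and (d) show that the aggregates, $p$ and the common hiring probabilities converge to their steady state values. The difference obeys (10) with $M=0$ and these common probabilities. So $D$ is zero or decays at the asymptotic rate $\mu$.

The pair $(U,E)$ solves a linear system whose matrix tends to
$$\begin{pmatrix}-\nu&\gamma\\p^*A_u&-\delta\end{pmatrix}.$$
Its eigenvalues are real, distinct and negative, with sum $-\nu-\delta$. Hence $(U,E)$ tends to zero, never vanishes, and decays at an asymptotic rate below $\nu+\delta$. Under slow turnover, $\nu+\delta<\nu+p^*J=\mu$.

At every sufficiently late date, the state is therefore in $\Omega$ with $\Delta\ne0$ and $V\le0$. Anticipating the end of the ban changes nothing, since workers always accept and firms' choices depend only on current stocks. Steps 3 and 4 of A.6 apply from the date the ban is lifted. ∎

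## References

Arrow, K. J. (1973). The theory of discrimination. In O. Ashenfelter and A. Rees (eds.), *Discrimination in Labor Markets*. Princeton University Press.

Bardhi, A., Y. Guo and B. Strulovici (2023). Early-career discrimination: Spiraling or self-correcting? Working paper.

Bohren, J. A., A. Imas and M. Rosenberg (2019). The dynamics of discrimination: Theory and evidence. *American Economic Review* 109.

Che, Y.-K., K. Kim and W. Zhong (2020). Statistical discrimination in ratings-guided markets. arXiv:2004.11531.

Coate, S. and G. C. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? *American Economic Review* 83.

Farboodi, M. and P. Kondor (2023). Cleansing by tight credit: Rational cycles and endogenous lending standards. *Journal of Financial Economics* 150.

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

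Fishman, M. J., J. A. Parker and L. Straub (2020). A dynamic theory of lending standards. NBER Working Paper 27610.

Fryer, R. G. (2007). Belief flipping in a dynamic model of statistical discrimination. *Journal of Public Economics* 91.

Gu, J. and P. Norman (2020). A search model of statistical discrimination. arXiv:2004.06645.

Herrera, H. and J. Hörner (n.d.). A necessary and sufficient condition for information cascades. Working paper.

Kim, Y.-C. and G. C. Loury (2018). Collective reputation and the dynamics of statistical discrimination. *International Economic Review* 59.

Lockwood, B. (1991). Information externalities in the labour market and the duration of unemployment. *Review of Economic Studies* 58.

Moro, A. and P. Norman (2004). A general equilibrium model of statistical discrimination. *Journal of Economic Theory* 114.

Smith, L., P. N. Sørensen and J. Tian (2021). Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies* 88.
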